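\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{MOMENT DETERMINACY OF THE EIGENVALUE DISTRIBUTION OF WEIGHTED MULTIPARTITE SPARSE RANDOM GRAPHS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the moment problem for the limiting eigenvalue distribution of multipartite sparse random graphs whose edge weights have finite moments $X_k$ of all orders. This distribution is known to be determined by its moments if $X_{2k}\le (Ck)^{2k}$ for all $k$. We find an explicit series, built from the $X_{2k}$, which diverges if and only if the limiting moments satisfy Carleman's condition. If the $L^{2k}$ norms of the weights satisfy a doubling condition, divergence of this series is also necessary for determinacy. Carleman's condition for the weights themselves turns out to be insufficient. The bound $X_{2k}\le (Ck\log k)^k$ for infinitely many $k$ implies determinacy, and this fails when $C$ is replaced by any sequence tending to infinity. Finally, without the doubling condition, the limit can be determinate for weights with arbitrarily fast growing moments.
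\end{abstract}

\section{Introduction}

The limiting eigenvalue distribution of a random graph with bounded mean degree is not known in closed form, but its moments can be computed by counting walks on trees. This was done by Bauer and Golinelli \cite{BG} for the Erd\H{o}s--R\'enyi graph and by Khorunzhy, Shcherbina and Vengerovsky \cite{KSV} for its weighted version. Vengerovsky \cite{V} treated weighted multipartite graphs. He derived recurrence relations for the limiting moments and proved that these moments satisfy Carleman's condition, and hence determine the limit, provided that the moments of the weights obey
\begin{equation}\label{old}
X_{2k}\le (Ck)^{2k},\qquad k\in\mathbb N .
\end{equation}

The existence of the limit does not require (\ref{old}), as is known from resolvent and truncation arguments (see \cite{KSV}, \cite{BL} and Section 3.1). What depends on the growth of $X_{2k}$ is whether the limit is \emph{determinate}, that is, whether it is the only measure on $\mathbb R$ with its moments. The results on this question that we know of are sufficient conditions. Besides the papers above, we mention \cite{AHM} for unweighted inhomogeneous graphs and the general theorem of Bose, Saha, Sen and Sen \cite[Corollary 2.1]{BSSS}. For the weighted Erd\H{o}s--R\'enyi graph with mean degree $p$, the latter assumes Carleman's condition for the law with cumulants $0,pX_2,0,pX_4,\ldots$.

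Related questions have been studied for sums of random variables. Berg \cite{Berg} showed that convolution need not preserve determinacy, and random sums are considered in \cite{LS}, \cite{Gut}, \cite{Le}. Converses to Carleman's theorem usually assume regularity of a density or of a mass function (see \cite{Pakes}, \cite{Lin}). Such information is not available for the limiting spectrum of a sparse graph.

In this paper we find how far (\ref{old}) can be relaxed. We characterize all weights for which the limiting moments satisfy Carleman's condition. For weights with doubling $L^{2k}$ norms we prove that the same criterion is necessary and sufficient for determinacy. We then construct weights which satisfy Carleman's condition but produce an indeterminate limit, and we find the sharp bound on a subsequence of the $X_{2k}$ that excludes this. A last example shows that the doubling assumption cannot be omitted from the necessity statement. We do not obtain a criterion of determinacy for weights outside the doubling class.

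\section{Main results}

We use the ensemble of \cite{V}. Its \emph{parameters} are a number $p>0$, a simple connected graph $\Gamma$ on $\overline{1,\kappa}$ with $\kappa\ge2$, and positive numbers $\alpha_1,\ldots,\alpha_\kappa$ with sum $1$. The set $\overline{1,N}$ is divided into $\kappa$ parts of sizes $\alpha_jN+o(N)$, and $\chi(u)$ denotes the part containing $u$. Consider the symmetric matrix
$$
A^{(N)}_{uv}=\Gamma_{\chi(u),\chi(v)}\cdot a_{uv}\cdot d_{uv}.
$$
Here all $a_{uv}$ and $d_{uv}$ with $u\le v$ are independent, $d_{uv}$ is a Bernoulli variable with mean $p/N$, and the $a_{uv}$ are copies of a real random variable $a$. By a \emph{weight law} we mean a law of $a$ for which all moments $X_k=\E a^k$ are finite and $X_2>0$.

Let $\sigma$ be the weak limit in probability of the normalized eigenvalue counting measures of $A^{(N)}$. We write
\begin{equation}\label{defB}
m_k=\int\lambda^{2k}\,d\sigma,\qquad b_k=X_{2k}^{1/(2k)},\qquad
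B_k=\max_{1\le j\le k}\left(\frac kj\right)^{\frac{j-1}{2j}}b_j .
\end{equation}
The sequences $b_k$ and $B_k$ are nondecreasing, and $B_k\ge b_k$.

\begin{definition}
A weight law is called regular if there is $D\ge 1$ such that $b_{2k}\le Db_k$ for all $k$.
\end{definition}

Regularity is a condition on moments only. In particular, a regular law may be discrete.

\begin{theorem}\label{t1}
(i) For every weight law and all parameters, Carleman's condition $\sum_k m_k^{-1/(2k)}=\infty$ holds if and only if
\begin{equation}\label{crit}
\sum_{k=1}^\infty\frac1{B_k}=\infty .
\end{equation}
In particular, (\ref{crit}) implies that $\sigma$ is determinate.

(ii) For every regular weight law and all parameters, $\sigma$ is determinate if and only if (\ref{crit}) holds.
\end{theorem}

We derive Theorem \ref{t1} from the following estimates.

\begin{theorem}\label{t2}
(i) There are $c,C>0$, depending only on the parameters, such that for every weight law
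$$
cB_k\le m_k^{1/(2k)}\le CB_k,\qquad k\in\mathbb N .
$$

(ii) For every regular weight law and all parameters there are $\ell>0$ and $r\in\mathbb N$ such that
\begin{equation}\label{local}
\sigma([x-\ell,x+\ell])\ge e^{-rk},\qquad k\in\mathbb N,\quad |x|\le B_k .
\end{equation}
\end{theorem}

\noindent{\bf Example 1.} If $b_k\asymp k\log^\theta(k+1)$ with $\theta\ge0$, then the law is regular and $B_k\asymp b_k$. Hence $\sigma$ is determinate exactly when $\theta\le1$.

\medskip

This example suggests that (\ref{crit}) might be equivalent to Carleman's condition $\sum_k1/b_k=\infty$ for the weights. The next two theorems show that it is not. Note that a positive nondecreasing sequence $u_k$ satisfies
\begin{equation}\label{mono}
\liminf_{k\to\infty}\frac{u_k}{k}<\infty\quad\Longrightarrow\quad\sum_k\frac1{u_k}=\infty,
\end{equation}
because $\sum_{k/2<j\le k}1/u_j\ge k/(2u_k)$.

\begin{theorem}\label{t3}
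(i) If a weight law satisfies $X_{2k}\le(Ck\log k)^k$ for some $C$ and infinitely many $k$, then $\sigma$ is determinate for all parameters.

(ii) For every sequence $\psi_k\to\infty$ there is a weight law such that
$$
X_{2k}\le(\psi_k\,k\log k)^k\quad\text{for infinitely many }k,
$$
and $\sigma$ is indeterminate for all parameters.
\end{theorem}

For $\psi_k=\log k$, the weights in (ii) satisfy Carleman's condition by (\ref{mono}). If the growth of all the $b_k$ is limited by a power, the threshold moves as follows.

\begin{theorem}\label{t4}
Let $0<\gamma\le1<\beta$, and consider the weight laws with
\begin{equation}\label{power}
\sup_k b_k/k^{\beta}<\infty,\qquad \liminf_{k\to\infty}b_k/k^\gamma<\infty .
\end{equation}
If $1/\beta+1/\gamma\ge2$, each of them gives a determinate $\sigma$ for all parameters. If $1/\beta+1/\gamma<2$, there is a regular law among them which gives an indeterminate $\sigma$ for all parameters.
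\end{theorem}

Taking $\gamma=1$, we see that for any $\varepsilon>0$ the limit can be indeterminate even if the inequality in (\ref{old}) holds for infinitely many $k$ and $X_{2k}\le(Ck^{1+\varepsilon})^{2k}$ for all $k$.

The last theorem shows that, without regularity, no upper bound on the moments is necessary for determinacy.

\begin{theorem}\label{t5}
For every sequence of numbers $L_k$ there is a weight law such that $X_{2k}\ge L_k$ for all $k\in\mathbb N$, and $\sigma$ is determinate for all parameters.
\end{theorem}

\section{Proof of Theorems 1 and 2}

For a finite positive measure $\nu$ on $\mathbb R$, let
$$
\rho(\nu)=\inf\Big\{\int|P|^2d\nu:\ P\in\mathbb C[x],\ P(\ii)=1\Big\},
$$
where the integrals are allowed to be infinite. Besides Carleman's theorem, we use the following classical criterion \cite[Chapter 2]{Akh}: \emph{a measure $\nu$ with finite moments of all orders is determinate if and only if $\rho(\nu)=0$.} The letters $c$ and $C$ denote positive constants which may change from line to line.

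\subsection{Walks and stars}

Let us first recall why $\sigma$ exists for every weight law. For bounded weights this is \cite[Theorem 1]{V}. Replacing by zero all weights larger than $M$ in modulus is a perturbation of expected rank at most $pN\,\Prob(|a|>M)$. The expected uniform distance between the two normalized counting functions is therefore at most $p\,\Prob(|a|>M)$. Letting $M\to\infty$ gives the convergence in general.

The computation of the limits of the expected moments in \cite[Sections 3.1, 3.2]{V} uses only the finiteness of the $X_k$. By uniform integrability, these limits are the moments of $\sigma$. The odd ones vanish, and
\begin{equation}\label{walks}
m_k=\sum_w\ \sum_{t:V_w\to\overline{1,\kappa}}\ \prod_{v\in V_w}\alpha_{t(v)}\prod_{e=\{u,v\}\in E_w}p\,\Gamma_{t(u),t(v)}\,X_{n_w(e)} .
\end{equation}
Here $w$ runs over the closed walks of $2k$ steps, taken up to renaming of vertices, whose skeleton $(V_w,E_w)$ is a tree. The skeleton consists of the visited vertices and edges, and $n_w(e)$ is the number of passages of $e$.

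Let $\mathbb T$ be the following random tree. Its root $o$ has type $j$ with probability $\alpha_j$. A vertex of type $j$ has independent Poisson numbers of children of the types $l\in\overline{1,\kappa}$, with means $p\Gamma_{jl}\alpha_l$. The edges carry independent copies of $a$. Let $A$ be the weighted adjacency matrix of $\mathbb T$ cut at depth $d$. By the formula for Poisson factorial moments, the coefficient of $\prod_eX_{n_w(e)}$ in the term $(w,t)$ of (\ref{walks}) is the expected number of embeddings of the skeleton into $\mathbb T$ that preserve the root and the types. Hence
\begin{equation}\label{tree}
\int|Q|^2d\sigma=\E\,\|Q(A)e_o\|^2\qquad\text{if }\deg Q\le d .
\end{equation}

For $q>0$ put
$$
Z_q=a_1^2+\ldots+a_{\mathcal N}^2,
$$
where the $a_j$ are independent copies of $a$ and $\mathcal N$ is an independent Poisson variable with mean $q$. Let $\tau_q$ be the law of $\pm\sqrt{Z_q}$ with an independent symmetric sign. We call it the \emph{star measure}. The cumulants of $Z_q$ are $qX_{2j}$, so
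\begin{equation}\label{part}
\E Z_q^k=\sum_\pi\prod_{I\in\pi}qX_{2|I|},
\end{equation}
where $\pi$ runs over the partitions of $\overline{1,k}$. The first claim below is a weighted form of the comparison between tree walks and set partitions in \cite{BG}.

\begin{lemma}[Comparison lemma]\label{l1}
We have $m_k\le4^k\,\E Z_p^k$. Moreover, there are $c_0,q\in(0,1)$, depending only on the parameters, such that $\sigma\ge c_0\tau_q$ as measures.
\end{lemma}

{\it Proof.} The inner sum in (\ref{walks}) is at most $\prod_e pX_{n_w(e)}$. Given $w$, record which $k$ of its steps lead away from the root, and partition these steps according to the edge used. These data determine $w$. Indeed, a step towards the root is forced. A step away from the root goes to a new vertex if it is the first in its block, and otherwise it repeats the first step of its block. There are at most $4^k$ ways to choose the outward steps, and the edge of a block $I$ is passed $2|I|$ times. Now (\ref{part}) gives the first claim.

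We may assume that $\Gamma_{12}=1$. Put $q=p\alpha_2e^{-p}$ and $p_j=p\sum_l\Gamma_{jl}\alpha_l\le p$. Fix a vertex $u$ of the first part and $n\ge0$. Consider the event that the connected component of $u$ is a star with centre $u$ and $n$ leaves, all in the second part. Its probability tends to
$$
\frac{(p\alpha_2)^n}{n!}\,e^{-p_1-np_2}\ge e^{-p}\frac{q^n}{n!}.
$$
On this event $f(A^{(N)})_{uu}=(f(R)+f(-R))/2$, where $R^2$ is the sum of the squared weights of the star. If $f\ge0$, all diagonal entries of $f(A^{(N)})$ are nonnegative. Summing over $n$ and $u$, we get $\int f\,d\sigma\ge\alpha_1e^{-p}\int f\,d\tau_q$ for all bounded continuous $f\ge0$. $\blacksquare$

\subsection{Growth of the moments}

Let us prove Theorem \ref{t2}(i). By Lemma \ref{l1}, it suffices to estimate the moments of $Z_p$ and $Z_q$. The estimate is a Poisson form of Lata{\l}a's inequality for sums of independent variables \cite{La}, and we include a direct proof.

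The number $\E Z_p^k/k!$ is the coefficient of $t^k$ in $\exp(p\sum_{j\le k}X_{2j}t^j/j!)$, a series with nonnegative coefficients. By (\ref{defB}), $X_{2j}\le(j/k)^{j-1}B_k^{2j}$ for $j\le k$. Take $t=k/(2eB_k^2)$. Since $j!\ge(j/e)^j$,
$$
\sum_{j=1}^k\frac{X_{2j}t^j}{j!}\le\sum_{j=1}^k\frac kj\,2^{-j}\le k\log2 .
$$
Therefore
\begin{equation}\label{upper}
m_k\le4^k\,k!\,t^{-k}2^{pk}\le\big(2^{p+3}eB_k^2\big)^k .
\end{equation}

For the lower bound, let $j\le k$ and $n=\lfloor k/j\rfloor\ge k/(2j)$. Keeping only the partitions into $n$ blocks of size $j$, we obtain
\begin{equation}\label{blocks}
\E Z_q^{nj}\ge\frac{(nj)!}{j!^n\,n!}(qX_{2j})^n\ge\left(\frac ne\right)^{nj}n^{-n}q^nb_j^{2nj}.
\end{equation}
Hence
$$
(\E Z_q^k)^{1/k}\ge(\E Z_q^{nj})^{1/(nj)}\ge\frac q{2e}\left(\frac kj\right)^{1-1/j}b_j^2 .
$$
Maximizing over $j$ gives $m_k\ge c_0(qB_k^2/(2e))^k$. This proves Theorem \ref{t2}(i), and with it Theorem \ref{t1}(i).

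\subsection{Mass of short intervals}

Let us prove Theorem \ref{t2}(ii). The weight law itself may have long gaps. We fill them by building a star edge by edge, using smaller weights as the sum of their squares approaches the target.

Put $y_j=b_j^2$ and $H=8D^4$. The Paley--Zygmund inequality for $a^{2j}$ gives
$$
\Prob(a^2\ge y_j/2)\ge(1-2^{-j})^2\,\frac{X_{2j}^2}{X_{4j}}\ge\frac14D^{-4j}\ge2H^{-j}.
$$
Markov's inequality gives $\Prob(a^2>Hy_j)\le H^{-j}$. Thus
\begin{equation}\label{window}
\Prob(y_j/2\le a^2\le Hy_j)\ge H^{-j}.
\end{equation}
Let $h=Hy_1$, $S_l=a_1^2+\ldots+a_l^2$, $S_0=0$, and
$$
g_n(t)=\inf_{0\le u\le t}\Prob\big(u-h\le S_l\le u\ \text{ for some } l\in\overline{0,n}\big).
$$
This function is nondecreasing in $n$ and nonincreasing in $t$, and $g_0(Hy_1)=1$. We claim that
\begin{equation}\label{step}
g_{n+1}(t+y_j/2)\ge H^{-j}g_n(t)\qquad\text{if }t\ge Hy_j .
\end{equation}
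For targets $u\le t$ there is nothing to prove. If $t<u\le t+y_j/2$ and $a_1^2\in[y_j/2,Hy_j]$, then the remaining target $u-a_1^2$ lies in $[0,t]$. So (\ref{step}) follows from (\ref{window}) by conditioning on $a_1$.

Let $L=\lceil2HD^2\rceil$, so that $Ly_j/2\ge Hy_{2j}$. Applying (\ref{step}) $L$ times gives $g_{n+L}(Hy_{2j})\ge H^{-Lj}g_n(Hy_j)$. By induction,
\begin{equation}\label{dyadic}
g_{Ls}(Hy_{2^s})\ge H^{-L2^s},\qquad s\ge0 .
\end{equation}

Now fix $k$, and let $j$ attain the maximum in (\ref{defB}). Then $B_k^2=\theta y_j$ with $\theta=(k/j)^{1-1/j}\ge1$. Choose $s$ with $j\le2^s<2j$, and put $n=\lceil2\theta\rceil\le3\theta$ and $M=Ls+n$. Starting from (\ref{dyadic}), we apply (\ref{step}) $n$ more times with the index $2^s$. Since $ny_{2^s}/2\ge B_k^2$, this gives
$$
g_M(B_k^2)\ge H^{-(L+n)2^s}\ge H^{-(2L+6)k}.
$$
The inequality $\log x\le jx^{1/j}$ shows that $\theta\log\theta\le\theta\log(k/j)\le k$. Also $s\le\log_2(2k)$. Hence $M\log(M+1)\le Ck$, and for every $l\le M$
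$$
\Prob(\mathcal N=l)\ge e^{-q}q^M/M!\ge e^{-Ck}.
$$
It follows that for $|x|\le B_k$
$$
\Prob(x^2-h\le Z_q\le x^2)\ge g_M(B_k^2)\min_{l\le M}\Prob(\mathcal N=l)\ge e^{-Ck}.
$$
On this event $\big|\sqrt{Z_q}-|x|\big|\le\sqrt h$. Lemma \ref{l1} now gives (\ref{local}) with $\ell=\sqrt h$. Theorem \ref{t2} is proved.

\subsection{Indeterminacy}

The next lemma is of the same kind as Krein's theorem and its discrete version due to Pedersen \cite{Pe}. Its proof uses the classical infinite product from the theory of non-quasi-analytic classes (see \cite{Ko}).

\begin{lemma}[Sampling lemma]\label{l2}
If $\sum_k1/B_k<\infty$ and (\ref{local}) holds, then $\rho(\sigma)>0$.
\end{lemma}

{\it Proof.} Choose $k_0$ such that $\eta=6r\sum_{k>k_0}1/B_k\le1/(4\ell)$, and put
$$
\phi(z)=\prod_{k>k_0}\left(\frac{\sin(6z/B_k)}{6z/B_k}\right)^r .
$$
This is the Fourier transform of a probability measure on $[-\eta,\eta]$. It decreases faster than any power on $\mathbb R$, and $\phi(\ii)\ge1$.

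For $n\in\mathbb Z$ let $I_n=[(2n-1)\ell,(2n+1)\ell]$, and let $k$ be the least index with $2|n|\ell\le B_k$. Then $\sigma(I_n)\ge e^{-rk}$. If $k>k_0+1$, then $|x|>B_{k-1}/2$ on $I_n$, so each quotient with index in $\overline{k_0+1,k-1}$ is at most $1/3$ in modulus there. Thus, for every $n$,
\begin{equation}\label{phi}
\max_{I_n}|\phi|^2\le e^{-r(k-1-k_0)}\le C\sigma(I_n).
\end{equation}

Let $P$ be a polynomial and $F=P\phi$. Then $F$ is the Fourier transform of a smooth function supported in $[-\eta,\eta]$. By Plancherel's theorem, $\|F'\|_2\le\eta\|F\|_2$ and $|F(\ii)|\le C\|F\|_2$. Let $x_n$ minimize $|P|$ on $I_n$. From $|F(x)|\le|F(x_n)|+\int_{I_n}|F'|$ we get
$$
\int_{I_n}|F|^2dx\le4\ell|F(x_n)|^2+8\ell^2\int_{I_n}|F'|^2dx .
$$
We sum over $n$ and use $8\ell^2\eta^2\le1/2$ and (\ref{phi}):
$$
\|F\|_2^2\le8\ell\sum_n|F(x_n)|^2\le C\sum_n|P(x_n)|^2\sigma(I_n)\le2C\int|P|^2d\sigma .
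$$
Hence $|P(\ii)|^2\le C\int|P|^2d\sigma$ with $C$ independent of $P$. $\blacksquare$

\medskip

Theorem \ref{t1}(ii) follows from Theorem \ref{t1}(i), Theorem \ref{t2}(ii) and Lemma \ref{l2}.

\section{Proof of Theorem 3}

\subsection{The sufficient condition}

Since $j^{1/j}\le2$ and $ue^{-u}\le1/e$, we have for $k\ge2$
$$
\left(\frac kj\right)^{1-1/j}\le\frac{2k}{\log k}\cdot\frac{\log k}{j}\,e^{-(\log k)/j}\le\frac k{\log k}.
$$
Thus $B_k^2\le kb_k^2/\log k$. Under the assumption of (i), $B_k\le Ck$ for infinitely many $k$. So (i) follows from (\ref{mono}) and Theorem \ref{t1}(i).

\subsection{Compression of a power tail}

For (ii) we start from a law with a power tail and make the tail steeper infinitely many times, losing little of $\rho(\tau_q)$ at each step. We may assume that $\psi_k\le\log k$.

\begin{definition}
A positive random variable has a power tail of index $s>0$ if it has a density which is bounded away from zero on bounded subsets of $(0,\infty)$ and equals $cx^{-s-1}$ for large $x$.
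\end{definition}

Let $a$ be such a variable. Its star measures are defined as before, although they have only finitely many moments. For a large integer $K$ put
$$
T=\tfrac12\sqrt{\psi_KK\log K},\qquad a^{[K]}=\min\big\{a,\ T(a/T)^{s/(2K+1)}\big\}.
$$
Then $a^{[K]}=a$ if $a\le T$, and $T<a^{[K]}\le a$ otherwise. For $x\ge T$ we have $\Prob(a^{[K]}>x)=\Prob(a>T)(x/T)^{-2K-1}$. So $a^{[K]}$ has a power tail of index $2K+1$, and
\begin{equation}\label{dip}
\E\,(a^{[K]})^{2K}\le(2K+1)T^{2K}\le(\psi_KK\log K)^K .
\end{equation}

\begin{lemma}[Compression lemma]\label{l3}
Fix $q\in(0,1]$. Let $\tau$ and $\tau^{[K]}$ be the star measures with this $q$ for $a$ and $a^{[K]}$. Then
$$
\liminf_{K\to\infty}\rho(\tau^{[K]})\ge\rho(\tau)>0 .
$$
\end{lemma}

{\it Proof.} The constants below depend on $q$ and on the law of $a$, but not on $K$. The event $\mathcal N=1$ gives
\begin{equation}\label{one}
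\tau(dx)\ge c(1+|x|)^{-s-1}dx .
\end{equation}
So the polynomials in $L^2(\tau)$ have degree less than $s/2$. They form a finite-dimensional normed space, on which evaluation at $\ii$ is bounded. Hence $\rho(\tau)>0$. In the same way, the polynomials in $L^2(\tau^{[K]})$ have degree at most $K$. Note also that $\tau^{[K]}$ and $\tau$ coincide on $[-T,T]$.

Put $Y=K\sqrt{\psi_K}$, so that $(\log K)/T^2=4K/Y^2$. Let us show that for large $K$
\begin{equation}\label{gauss}
\tau^{[K]}(dx)\ge c(1+|x|)^{-s-1}e^{-C_1Kx^2/Y^2}dx\qquad\text{on }[-Y,Y].
\end{equation}
For $|x|\le T$ this follows from (\ref{one}). Let $T<|x|\le Y$, $u=x^2/T^2$ and $n=\lceil2u\rceil$. Then $u/n\in[1/3,1/2]$ and $n\le12K/\log K$. The variable $(a^{[K]}/T)^2$ has density at least $cT^{-s}$ on $(0,1)$. The sum of $n$ independent copies of it therefore has density at least $(cT^{-s})^n(2n)^{1-n}$ at $u$. To see this, restrict the first $n-1$ summands to lie within $1/(4n)$ of $u/n$; the last one then lies in $(0,1)$. Since $n,T\le K$, the event $\mathcal N=n$ contributes to the density of $\tau^{[K]}$ at $x$ at least
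$$
\frac{|x|}{T^2}\cdot\frac{e^{-q}q^n}{n!}\,(cT^{-s})^n(2n)^{1-n}\ge K^{-Cn}\ge e^{-12CKx^2/Y^2}.
$$
This proves (\ref{gauss}).

Choose polynomials $P_K$ with $P_K(\ii)=1$ and
$$
\int|P_K|^2d\tau^{[K]}\le\rho(\tau^{[K]})+1/K\le2 .
$$
Then $\deg P_K\le K$, and $\int_{-Y}^Y|P_K|^2dx\le e^{CK}$ by (\ref{gauss}). The Legendre polynomial of degree $l$ is at most $(2|v|)^l$ in modulus at a real point $v$ with $|v|\ge1$. Expanding $P_K(Yv)$ in these polynomials and using the Cauchy--Schwarz inequality, we get for real $x$ with $|x|\ge Y$
\begin{equation}\label{outside}
|P_K(x)|^2\le(K+1)^2(2|x|/Y)^{2K}e^{CK}\le(1+x^2/Y^2)^{rK},
\end{equation}
where $r$ is a sufficiently large integer independent of $K$. We also take $r\ge2C_1$ and $2r\ge s+1$.

Consider the rational function
$$
G(z)=P_K(z)\,(z+\ii)^{-r}\,(1-\ii z/Y)^{-rK}.
$$
It satisfies $\int_{\mathbb R}|G|^2dx\le C$. On $[-Y,Y]$ this follows from (\ref{gauss}) and the inequality $\log(1+v)\ge v/2$ for $v\in[0,1]$. On the rest of the line it follows from (\ref{outside}). The function $G$ has no poles in the closed upper half-plane and vanishes at infinity. Cauchy's formula therefore gives $|G(z)|\le C(\operatorname{Im}z)^{-1/2}$ for $\operatorname{Im}z>0$. The lower half-plane is treated in the same way, with $-\ii$ in place of $\ii$. Thus
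$$
|P_K(z)|\le C|\operatorname{Im}z|^{-1/2}(1+|z|)^re^{rK|z|/Y}.
$$
Averaging over the unit disc centred at $z$ removes the singular factor:
\begin{equation}\label{normal}
|P_K(z)|\le C(1+|z|)^r\exp\big(r|z|/\sqrt{\psi_K}\big),\qquad z\in\mathbb C .
\end{equation}

Take a subsequence along which $\rho(\tau^{[K]})$ tends to its lower limit. By (\ref{normal}) and Montel's theorem, we may assume that $P_K$ converges locally uniformly to an entire function $P$ with $P(\ii)=1$. Since $\psi_K\to\infty$, we have $|P(z)|\le C(1+|z|)^r$. Hence $P$ is a polynomial. For every fixed $R$,
$$
\int_{[-R,R]}|P|^2d\tau=\lim\int_{[-R,R]}|P_K|^2d\tau^{[K]}\le\liminf_{K\to\infty}\rho(\tau^{[K]}).
$$
It remains to let $R\to\infty$. $\blacksquare$

\subsection{Construction of the weights}

Let $a^{(0)}$ have the density $\frac12\min\{1,x^{-2}\}$ on $(0,\infty)$. Define $a^{(n)}=(a^{(n-1)})^{[K_n]}$, and let $\tau_q^{(n)}$ be its star measures. By Lemma \ref{l3}, we can choose $K_1<K_2<\ldots$ so that (\ref{dip}) holds at every step and
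$$
\rho(\tau^{(n)}_q)\ge(1-2^{-n})\,\rho(\tau_q^{(n-1)})>0,\qquad q=1,\tfrac12,\ldots,\tfrac1n .
$$
Then $\liminf_n\rho(\tau_q^{(n)})>0$ whenever $1/q\in\mathbb N$.

The sequence $a^{(n)}$ is nonincreasing. It is eventually constant at each sample point, because the levels $T$ tend to infinity. Let $a>0$ be its limit. By (\ref{dip}), $X_{2k}\le(\psi_kk\log k)^k$ for $k=K_1,K_2,\ldots$. In particular, all moments of $a$ are finite.

For a fixed polynomial $P$, dominated convergence gives $\int|P|^2d\tau_q^{(n)}\to\int|P|^2d\tau_q$. Indeed, the random sums $Z_q^{(n)}$ built from $a^{(n)}$ decrease to $Z_q$, and they have a finite moment of order $\deg P$ once $K_n\ge\deg P$. Consequently
$$
\rho(\tau_q)\ge\liminf_n\rho(\tau_q^{(n)})>0\qquad\text{if }1/q\in\mathbb N .
$$
The measure $e^q\tau_q$ increases with $q$, so $\rho(\tau_q)>0$ for every $q>0$. By Lemma \ref{l1}, $\rho(\sigma)>0$ for all parameters. Theorem \ref{t3} is proved.

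\section{Proof of Theorem 4}

Suppose that (\ref{power}) holds, and let $k$ be one of the infinitely many indices with $b_k\le Ck^\gamma$. For $j\le k$,
$$
b_j\le b_j^{1/(2\beta)}\,b_k^{1-1/(2\beta)}\le Cj^{1/2}k^{\gamma-\gamma/(2\beta)}.
$$
Hence $B_k\le Ck^{1/2+\gamma-\gamma/(2\beta)}$. If $1/\beta+1/\gamma\ge2$, the exponent is at most $1$. Then $\sigma$ is determinate by (\ref{mono}) and Theorem \ref{t1}(i).

Now let $1/\beta+1/\gamma<2$. Choose $\omega$ with $\beta/\gamma<\omega<2\beta-1$, and put $t_1=2$, $t_{n+1}=t_n^\omega$. Define a continuous nondecreasing function $f$ on $[0,\infty)$ as follows. It is constant on $[0,t_1]$, it equals $t_n^\beta$ on $[t_n,t_n^{\beta/\gamma}]$, and $\log f(t)$ is an affine function of $\log t$ on $[t_n^{\beta/\gamma},t_{n+1}]$. The slope of this affine function is $s=\beta(\omega-1)/(\omega-\beta/\gamma)$ for every $n$. Therefore
$$
f(ut)\le u^sf(t)\ \ (u\ge1),\qquad f(t)\le t^\beta\ \ (t\ge2),\qquad f(t)=t^\gamma\ \ (t=t_n^{\beta/\gamma}).
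$$

Let $a=f(\xi)$, where $\xi$ is exponential with mean $1$. The event $\xi\ge k$ gives $b_k\ge e^{-1/2}f(k)$. The inequality $f(\xi)\le f(k)(1+(\xi/k)^s)$ and Stirling's formula give $b_k\le Cf(k)$. So the law of $a$ is regular and satisfies (\ref{power}).

For $t_n\le k<t_{n+1}$, take $j=\lceil t_n\rceil$ in (\ref{defB}). Since $(k/j)^{1/(2j)}\le j^{\omega/(2j)}\le C$, we get $B_k\ge c\,k^{1/2}t_n^{\beta-1/2}$. Hence
$$
\sum_{t_n\le k<t_{n+1}}\frac1{B_k}\le C\,t_n^{(1+\omega)/2-\beta}.
$$
The exponent is negative, so $\sum_k1/B_k<\infty$. By Theorem \ref{t1}(ii), $\sigma$ is indeterminate. Theorem \ref{t4} is proved.

\medskip

\noindent{\bf Example 2.} Let $1/\beta+1/\gamma\ge2$, and take the same weights with any $\omega>\beta/\gamma$. They satisfy (\ref{power}), so $\sigma$ is determinate. However, they do not satisfy the condition of \cite{BSSS}. Indeed, keeping only blocks of size $2\lceil t_n\rceil$, as in (\ref{blocks}), we see that the law with cumulants $0,pX_2,0,pX_4,\ldots$ has $L^{2k}$ norm at least $c\,k\,t_n^{\beta-1}$ for $t_n\le k<t_{n+1}$. Its Carleman series converges, because $\sum_nt_n^{1-\beta}\log t_{n+1}<\infty$.

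\section{Proof of Theorem 5}

\subsection{Adding a distant atom}

For a weight law $\mu$ and a polynomial $Q$, let $J_n(Q,\mu)$ be the supremum of $\int|Q|^2d\sigma$ over all parameters with $p\le n$. By (\ref{walks}), $m_k$ is a polynomial in $X_2,\ldots,X_{2k}$ whose degree and coefficients are bounded in terms of $k$ and $n$. Hence, for $\deg Q\le d$, the quantity $J_n(Q,\mu)$ is a continuous function of the coefficients of $Q$ and of $X_2,\ldots,X_{2d}$.

\begin{lemma}[Perturbation lemma]\label{l4}
Let $\mu$ be a weight law with bounded support, and let $n\in\mathbb N$. There are $d\in\mathbb N$ and polynomials $Q_T$ of degree at most $d$, with $Q_T(\ii)=1$, such that
$$
J_n\big(Q_T,\ (1-\varepsilon)\mu+\varepsilon\delta_T\big)<1/n
$$
for all sufficiently large $T$ and all $\varepsilon\in(0,1/T]$.
\end{lemma}

{\it Proof.} Let $\mu$ be supported in $[-M,M]$. For this law, (\ref{upper}) gives $m_k\le(Ck)^k$ uniformly in the parameters with $p\le n$. So the Taylor series of $e^{-t(1+\ii x)}$ in $x$ converges in $L^2(\sigma)$, uniformly in these parameters. This function equals $1$ at $x=\ii$ and has modulus $e^{-t}$ on $\mathbb R$. Taking $t$ large and normalizing a long partial sum, we obtain a polynomial $P$ of some degree $K\ge1$ with $P(\ii)=1$ and $J_n(P,\mu)<1/n$.

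Let $\Lambda$ be the finite set of all nonzero adjacency eigenvalues of unweighted forests with at most $2K$ edges. Put
$$
R(x)=\prod_{\theta\in\Lambda}(1-x/\theta)^K,\qquad U_T(x)=P(x)R(x/T),\qquad Q_T=\frac{U_T}{R(\ii/T)},
$$
and $d=\deg U_T$. Since $R(\ii/T)\to1$, it is enough to estimate the integral of $|U_T|^2$.

We use (\ref{tree}). Let $V$ be the number of edges of $\mathbb T$ up to depth $d$. Each moment of $V$ is bounded uniformly for $p\le n$. Give the edges weights with law $\mu$. Then mark each edge independently with probability $\varepsilon$, and change the weights of the marked edges to $T$. Thus $A=A'+TA''$, where $A''$ is the unweighted adjacency matrix of the marked edges and $\|A'\|\le MV$. We split $\E\|U_T(A)e_o\|^2$ into three contributions.

The event that no edge is marked contributes at most $J_n(U_T,\mu)$. This tends to $J_n(P,\mu)$ as $T\to\infty$.

Suppose that the number of marked edges is between $1$ and $2K$. Given the tree, this has probability at most $\varepsilon V$. By Weyl's inequality, each eigenvalue of $A$ has the form $\lambda=T\theta+u$ with $\theta\in\Lambda\cup\{0\}$ and $|u|\le MV$. If $\theta=0$, then $|U_T(\lambda)|\le C(1+V)^d$. If $\theta\in\Lambda$, then $|P(\lambda)|\le CT^K(1+V)^K$, while $R(\lambda/T)$ contains the factor $(-u/(T\theta))^K$. The powers of $T$ cancel, and the same bound for $|U_T(\lambda)|$ holds. So the contribution is $O(\varepsilon)=O(1/T)$.

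Finally, given the tree, more than $2K$ edges are marked with probability at most $(\varepsilon V)^{2K+1}$. Since $\|A\|\le(M+T)V$, we always have $\|U_T(A)\|\le CT^K(1+V)^d$. So the contribution is $O(T^{2K}\varepsilon^{2K+1})=O(1/T)$.

All the bounds are uniform in the parameters with $p\le n$, and the lemma follows. $\blacksquare$

\subsection{Construction of the weights}

Put $\mu_0=\delta_1$, $T_0=1$ and $j_1=1$. Given $\mu_{n-1}$ and $j_n$, apply Lemma \ref{l4} to $\mu_{n-1}$ and $n$. Let $d_n$ be the degree bound that it provides, and put $j_{n+1}=j_n+2d_n$. Note that $j_{n+1}$ is fixed before the next atom is chosen. Now set
$$
\mu_n=(1-T_n^{-j_n})\,\mu_{n-1}+T_n^{-j_n}\delta_{T_n},\qquad Q^{(n)}=Q_{T_n},
$$
where $T_n\ge2T_{n-1}$ is so large that
\begin{equation}\label{choice}
J_l(Q^{(l)},\mu_n)<1/l\quad(l\le n),\qquad T_n\ge2L_k\quad(2k\le j_{n+1}).
\end{equation}
For $l=n$ this is possible by Lemma \ref{l4}. For $l<n$ it is possible by continuity. Indeed, $2d_l<j_n$, and the moments of $\mu_n$ of order less than $j_n$ tend to those of $\mu_{n-1}$ as $T_n\to\infty$.

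Since $T_n\ge2^n$, the laws $\mu_n$ converge in total variation to a law $\mu$, whose mass at $T_n$ lies between $T_n^{-j_n}/2$ and $T_n^{-j_n}$ for $n\ge1$. For every $s$ we have $\sum_nT_n^{s-j_n}<\infty$. So all moments of $\mu$ are finite, and they are the limits of the moments of $\mu_n$.

Given $k$, choose $n$ with $j_n<2k\le j_{n+1}$. Then $X_{2k}\ge T_n/2\ge L_k$. Passing to the limit in (\ref{choice}), we also get $J_l(Q^{(l)},\mu)\le1/l$ for every $l$. Hence, for any parameters, $\rho(\sigma)\le1/l$ for all $l\ge p$, and $\sigma$ is determinate. Theorem \ref{t5} is proved.

\end{document}
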